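# Sparse Shifts under Approximate Reconstruction: One Leaked Dimension per Extra Pixel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. identify an invariant latent variable under shifts of any severity when a $d$-dimensional changing variable influences at most $d$ pixels at each point. Real shifts touch more pixels than they have degrees of freedom, and learned decoders never fit exactly. We ask what a budget of $k=d+m$ pixels guarantees when the reconstruction error is only arbitrarily small. We compute the uniform distance from any linear map to the smooth immersions that obey this budget. It equals the $(m+1)$-st singular value left after deleting the best $d$ rows. Thus pointwise sparsity relaxes to "$d$ pixels plus rank $m$", and the constraint disappears precisely at $k=2d$. For sufficiently redundant generators, it follows that at most $m$ dimensions of the invariant variable can leak into the estimated changing variable, without any bound on the decoder's derivatives. Up to the two latent dimensions, this number is attained locally for every such $k$-sparse generator, although an exact fit permits no leakage. A single extra pixel allows an out-of-support sample to be relabeled.

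## 1 Introduction

Extrapolation asks a model to label a sample outside the training support. Kong et al. [1] formulate it through a generating process $x=g(c,s)$, in which the invariant variable $c$ determines the label and only the changing variable $s\in\mathbb R^d$ leaves the support. Their sparse-shift theorem identifies $c$ however far $s$ moves. Its main condition, imposed on both the true and the estimated model, is that $s$ influences at most $d$ pixels at each point. The condition counts these pixels but does not prescribe their location.

The number $d$ is the least that invertibility allows, whereas even a one-parameter change of background affects many pixels. It is therefore natural to allow $k=d+m$. Under an exact fit this is harmless: if every change of $c$ moves more than $k$ pixels, a direction that moves at most $k$ pixels cannot change $c$. Training, however, only makes the error small. We ask:

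> *Which representations can a decoder with budget $k$ reconstruct to arbitrary accuracy, and how much of $c$ can they mix into the changing variable?*

A spare pixel lets a decoder update the image one pixel at a time, like a rolling shutter, and so imitate one dense direction. The harder question is whether a cleverer decoder can imitate more. We show that it cannot, for a topological reason. Our contributions are as follows.

- We determine the exact distance from a linear map to the immersions with budget $k$ (Theorem 4.1).
- We bound the leakage of $c$ by the reconstruction error (Theorem 4.2). We also characterize, locally, the representations whose error can be made arbitrarily small. Their largest leakage rank is $\min\{k-d,\,d,\,d_c\}$, where $d_c=\dim c$ (Theorem 4.4).
- We show that extrapolation can fail already at $k=d+1$, even with well-conditioned decoders and data from every intermediate severity (Theorem 4.5).

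## 2 Related Work

**Extrapolation and sparse Jacobians.** The sparse-shift theorem of [1] builds on the rank conditions of Brady et al. [2]. Other identification results use structural sparsity [3] or additive decoders [4]. Matthes et al. [5] unify several of these conditions and allow overlapping, point-dependent supports. All assume an exact fit. We study the pixel count in [1, Assumption 4.3(iii)], rather than its alternative requirement that $c$ and $s$ influence disjoint pixels.

**Robust identification.** Buchholz and Schölkopf [6] observe that identification is brittle for function classes that are dense among continuous injections, and they prove robustness for near-isometries. Our question follows their viewpoint. Zheng et al. [7] prove stability of a sparsity criterion when the Jacobian error is small and the remaining ambiguity is a rotation. Li et al. [8] treat violations of conditional independence. We allow nonlinear ambiguities, control only function values, and determine how much identification survives.

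**Approximation and topology.** Theorem 4.1 resembles the Eckart–Young–Mirsky theorem [9], and its limiting structure is the matrix model of outlier pursuit [10]. Staggered staircases are familiar from Kolmogorov's superposition theorem and convex integration [11]. Mapping to a low-dimensional complex is a classical device of dimension theory, and our cell-by-cell extension is the carrier argument [12]. To our knowledge, the distance formula and the leakage law are new.

## 3 Sparse Decoders and Latent-Variable Identification

Let $z=(c,s)\in\mathcal Z\subset\mathbb R^{d_c}\times\mathbb R^d$. A *generator* is a smooth embedding $g:\mathcal Z\to\mathbb R^n$, whose coordinates we call pixels. Smooth means $C^\infty$ on a neighborhood of the domain. We write $J_sg$ and $J_cg$ for the two blocks of the Jacobian $Jg$.

**Definition 3.1 (Sparsity and Redundancy).** A generator is *$k$-sparse* if $J_sg$ has at most $k$ nonzero rows at every point. It is *$w$-redundant* if, at every point, $J_cg\,u+J_sg\,v$ has more than $w$ nonzero entries whenever $u\ne0$.

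A *representation* is a diffeomorphism $h:\hat{\mathcal Z}\to\mathcal Z$, written $(\hat c,\hat s)\mapsto(c,s)$. Its exact decoder is $F=g\circ h$, and its encoder is $F^{-1}$.

**Definition 3.2 (Leakage and Admissibility).** The *leakage matrix* of $h$ is $\Lambda=\partial c/\partial\hat s$. The representation is *$k$-admissible* on $U\subset\hat{\mathcal Z}$ if, for every $\varepsilon>0$, some $k$-sparse generator $\hat g$ on $U$ satisfies $\sup_U\|\hat g-F\|\le\varepsilon$.

The identity $\Lambda\equiv0$ says that $c$ is locally an invertible function of $\hat c$. This is the local form of identifiability in [1]. If $h$ is admissible on its whole domain, its decoders also match the data distribution arbitrarily well in every Wasserstein distance.

**Exact fit.** Suppose $g$ is $k$-redundant and $F$ itself is $k$-sparse. Each vector $J_{\hat s}F\,v$ has at most $k$ nonzero entries, so $\Lambda v=0$. Exact identification therefore holds for every budget up to the redundancy.

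## 4 Identification Guarantees under a Sparsity Budget

**Notations.** Throughout, $k=d+m$ with $m\ge0$, and $\mu=\min\{m,d\}$. Norms are Euclidean or spectral, and $B$ is the closed unit ball of $\mathbb R^d$. We write $M_A$ for the rows of $M$ indexed by $A$. Singular values $\sigma_j$ are in decreasing order and are zero beyond the rank. For $M\in\mathbb R^{n\times d}$, define

$$\rho_m(M)=\min_{|A|=d}\sigma_{m+1}(M_{A^c}).$$

Thus $\rho_m(M)=0$ exactly when $M$ is a matrix with at most $d$ nonzero rows plus a matrix of rank at most $m$.

### 4.1 What a Sparse Shift Can Imitate

**Understanding the problem.** An immersion needs at least $d$ active pixels. If it always has exactly $d$, the active set is locally constant, because nonzero rows stay nonzero nearby. One spare pixel changes this. Let $q_1,\dots,q_N$ be smooth staircases close to the identity, no two of which rise at the same time. Then $s\mapsto(s,q_1(s_1),\dots,q_N(s_1))$ is $(d+1)$-sparse, yet it approximates a shift that moves every pixel.

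**Our approach.** Uniform approximation gives no control of Jacobians. We use instead the fact that the number of active pixels stays between $d$ and $d+m$. This confines the transitions between active sets to an $m$-dimensional complex.

**Theorem 4.1 (Distance to Sparse Shifts).** *For every $M\in\mathbb R^{n\times d}$ with $n\ge d$,*

$$\inf_f\ \sup_{s\in B}\|f(s)-Ms\|=\rho_m(M),$$

*where $f:B\to\mathbb R^n$ ranges over smooth immersions whose Jacobian has at most $d+m$ nonzero rows at every point. The infimum over embeddings is the same.*

For $k\ge2d$ the distance is always zero. For $k<\min\{2d,n\}$ it is positive for almost every $M$.

**Proof sketch.** Staircases give the upper bound. For the lower bound, we record at each $s$ the nearly inactive pixels and their approximate values. By Sard's theorem, this record can be made a continuous map into a finite $m$-dimensional complex. Each cell has a cone of directions $u$ for which $Mu$ is far from the recorded values. These cones are connected enough to choose a direction continuously over the complex. Brouwer's theorem then gives a point equal to its own chosen direction, and the error there is large. The full proof is in Appendix A1.

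### 4.2 The Leakage Law

**Additional notations.** The redundancy margin is

$$\gamma_w(z)=\min_{|A|=w}\ \min_{\|u\|=1}\ \min_v\ \big\|[J_cg(z)u+J_sg(z)v]_{A^c}\big\|.$$

It is positive everywhere exactly when $g$ is $w$-redundant.

**Theorem 4.2 (At Most $m$ Dimensions Leak).** *Let $\hat z=(\hat c,\hat s)$ and let $\hat g$ be a $k$-sparse generator. Suppose that, on $\{\hat c\}\times(\hat s+rB)$, the error $\|\hat g-F\|$ is at most $\varepsilon$ and $J_{\hat s}F$ is $\kappa$-Lipschitz. Then*

$$\gamma_d(h(\hat z))\,\sigma_{m+1}(\Lambda(\hat z))\ \le\ \rho_m(J_{\hat s}F(\hat z))\ \le\ \frac{\varepsilon}{r}+\frac{\kappa r}{2}.\tag{1}$$

*In particular, on any open set where $h$ is $k$-admissible, $\rho_m(J_{\hat s}F)=0$. If $g$ is $d$-redundant, then $\operatorname{rank}\Lambda\le m$ there.*

**Proof sketch.** Rescale the ball and apply Theorem 4.1 to the linearization of $F$ (Appendix A2).

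When the radius $r=\sqrt{2\varepsilon/\kappa}$ is available, the right side of (1) is $\sqrt{2\kappa\varepsilon}$. For $m=0$, admissibility forces $F$ itself to be $d$-sparse. At the budget used in [1], exact and arbitrarily accurate fits are therefore equivalent. We now turn to the converse for larger budgets.

**Assumption 4.3 (Conditions for the Converse).**

i. [Smoothness & Invertibility]: $g$ is a generator on an open set $\mathcal Z$.

ii. [Redundancy]: $g$ is $w$-redundant for some $w\ge4k+2d_c$.

**Discussion on the conditions.** Condition ii says that the object is large compared with the budget. This is the favorable case, in which an exact fit identifies $c$.

We also hold our decoders to conditions of this kind. Call a $k$-sparse generator *regular* if it is $k$-redundant and any two of its images with different $c$ differ in more than $2k$ pixels. Two such images differ at a pixel that $s$ influences in neither, which plays the role of the informativeness condition in [1].

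Recall also the *mechanistic dependence* condition of [1, 2]. It requires that, whenever the Jacobian rows influenced only by $c$ are split into two nonempty parts, the two ranks sum to more than the joint rank.

**Theorem 4.4 (Characterization and Sharpness).** *Under Assumption 4.3:*

*(a) A representation satisfies $\rho_m(J_{\hat s}F)\equiv0$ if and only if every nonempty open subset of $\hat{\mathcal Z}$ contains a nonempty open set on which it is $k$-admissible. For $k\ge2d$, every representation has this property.*

*(b) If $g$ is $k$-sparse, every nonempty open subset of $\mathcal Z$ contains a nonempty open set with a $k$-admissible representation satisfying*

$$\operatorname{rank}\Lambda\equiv\min\{k-d,\ d,\ d_c\}.$$

*In both parts the approximating decoders can be chosen regular. If $w\ge(n+k)/2$, they also satisfy mechanistic dependence.*

By Theorem 4.2, the rank in (b) is the largest possible. Part (b) includes generators that use all $k$ pixels, so the leakage does not come from an overly generous budget.

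**Proof sketch.** In suitable local coordinates, all but $d$ pixels depend on only $\mu$ coordinates of $\hat s$. We feed these coordinates to each pixel through its own staircase. A small perturbation and redundancy make the decoder regular and injective. The same $\mu$ coordinates can then carry changes of $c$ at no further cost (Appendix A3).

### 4.3 Extrapolation

For shifts of the following fixed-region form, the failure is global and can move the target's invariant variable anywhere in the interior of its support. Let $\mathcal C$ and $\mathcal S$ be closed balls, let $1\le m\le d$, and let

$$g(c,s)=\big(s,\ E(c,\varphi(s)),\ G(c)\big).\tag{2}$$

All maps are smooth, $\varphi$ takes values in $\mathbb R^m$, and $E$ has at most $m$ coordinates. The foreground $G$ remains an embedding after any $4k+2d_c$ of its coordinates are deleted.

**Theorem 4.5 (Relabeling the Target).** *Let $\mathcal S_{\rm src}\subset\mathcal S$ be compact, and let $s_{\rm tgt}\in\mathcal S$ satisfy $\varphi(s_{\rm tgt})\notin\varphi(\mathcal S_{\rm src})$. For any $c_{\rm tgt},c'$ in the interior of $\mathcal C$, there is a representation that*

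- *is the identity on $\mathcal C\times\mathcal S_{\rm src}$,*
- *encodes $g(c_{\rm tgt},s_{\rm tgt})$ as $(c',s_{\rm tgt})$, and*
- *is $k$-admissible on all of $\mathcal C\times\mathcal S$, through regular decoders with a common bi-Lipschitz constant.*

If $E$ is absent, then $g$ is $d$-sparse and we may take $\varphi(s)=\|s-s_{\rm tgt}\|^2$. With budget $d+1$, the target can then be relabeled however close it lies to the source support. The proof is in Appendix A4.

### 4.4 Implications for Practical Algorithms

**Counting pixels.** A pointwise budget and a budget on the union of active sets behave differently. If $\hat s$ influences at most $k$ pixels over a whole ball, the other pixels are constant on that ball. This property passes to uniform limits, so the exact-fit argument applies.

**Regularization.** Theorem 4.5 shows that bi-Lipschitz constraints do not prevent leakage. A bound on the decoder's second derivatives does. Suppose, in Theorem 4.2, that $J_{\hat s}\hat g$ is $\hat\kappa$-Lipschitz. Central differences give $\|J_{\hat s}(\hat g-F)(\hat z)\|\le\varepsilon/r+(\kappa+\hat\kappa)r/2$. Restricting to the inactive rows gives the same upper bound for $\gamma_k\|\Lambda\|$.

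## 5 Synthetic Example

**Setup.** Let $d=d_c=2$ and $g(c,s)=(s_1,s_2,s_1,c,\dots,c)$, with $L\ge4$ copies of $c$. This generator is $3$-sparse and $3$-redundant. Consider the representation $s=\hat s$, $c=\hat c+\operatorname{diag}(\lambda_1,\lambda_2)\hat s$, with $0\le\lambda_j\le1$.

**Results and discussions.** With budget $3$, an exact fit requires $\lambda_1=\lambda_2=0$. The two columns of $J_{\hat s}F$ have disjoint supports, so Theorem 4.1 gives the infimal error on $\{\hat c\}\times B$ as

$$\min\{\sqrt L\,\lambda_1,\ \sqrt{L-1}\,\lambda_2\}.$$

Either coordinate can leak at no cost, however large the object is. Leaking both has a cost that grows like $\sqrt L$. With budget $4$, both leak at no cost.

## 6 Conclusion and Limitations

Under arbitrarily accurate reconstruction, each pixel of budget beyond $d$ admits one dense direction, and that direction can carry one dimension of the invariant variable. The count in [1] is thus the only one for which arbitrarily small error rules out leakage.

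**Limitations.** Theorem 4.4 is local on a dense open set. We prove a global converse only for the family (2), and we have not optimized the redundancy constant. Errors are measured uniformly. The lower bound uses smoothness through Sard's theorem and does not cover piecewise-linear decoders.

---

# Appendix

We use Brouwer's fixed-point theorem and two standard results from [13].

- *Sard's theorem.* The critical values of a smooth map form a null set.
- *Parametric transversality.* If $(\nu,p)\mapsto\Psi(\nu,p)$ is a smooth submersion into $\mathbb R^j$ and $\dim p<j$, then $\Psi(\nu,\cdot)$ has no zero for almost every $\nu$.

## A1 Proof for Theorem 4.1

**Lemma A1 (Staircases).** *For $N\ge1$ and $\delta>0$ there are smooth $q_1,\dots,q_N:\mathbb R\to\mathbb R$ with $|q_i(t)-t|\le\delta$ and $0\le q_i'\le2N$, such that at most one $q_i'(t)$ is nonzero at each $t$.*

*Proof.* Choose a smooth $1$-periodic function $\beta_i$ with values in $[0,2N]$, mean $1$, and support in $((i-1)/N,i/N)$ modulo $1$. Put $q_i(t)=\int_0^t\beta_i(x/\delta)\,dx$. This function is nondecreasing and fixes each point of $\delta\mathbb Z$. ∎

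We apply $q_i$ to vectors coordinatewise. At each $t\in\mathbb R^j$, at most $j$ of the maps $q_i$ have nonzero derivative.

**Lemma A2 (Cones).** *Let $P$ have $d$ columns, let $b$ be a vector, and let $r\ge1$. For all but finitely many $\tau\in(0,\sigma_r(P))$, the cone*

$$C(P,b)=\{u\in\mathbb R^d:\ \|Pu-tb\|>\tau\|u\|\text{ for all }t\ge0\}$$

*is contractible or homotopy equivalent to a sphere of dimension at least $r-1$. Hence it is nonempty, and for $1\le p\le r-1$ every continuous map from the boundary of a $p$-cube into it extends over the cube.*

*Proof.* Put $Q(u)=\|Pu\|^2-\tau^2\|u\|^2$. This quadratic form has at least $r$ positive eigenvalues. Put $\ell(u)=\langle Pu,b\rangle/\|b\|$, with $\ell=0$ if $b=0$. Minimizing over $t\ge0$ gives

$$C(P,b)=\{u:\ Q(u)>\ell(u)_+^2\},\qquad x_+:=\max\{x,0\}.$$

If $\ell=0$, this cone deformation retracts onto the span of the positive eigenvectors minus the origin, which proves the claim.

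Otherwise, exclude the finitely many $\tau$ for which $Q$ is degenerate on $\ker\ell$. Choose a vector that is $Q$-orthogonal to $\ker\ell$ and has $\ell=1$. Diagonalizing $Q$ on $\ker\ell$ gives linear coordinates $(y,y',x)$, with $x=\ell(u)$, in which the cone is

$$\|y\|^2-\|y'\|^2+\alpha x^2-x_+^2>0.$$

Each deformation below leaves the left side nondecreasing, so it stays in the cone.

- If $\alpha\le0$, then $\dim y\ge r$. Shrinking $y'$ and $x$ to zero retracts the cone onto $\{y\ne0\}$.
- If $\alpha>1$, then $\dim y+1\ge r$. Shrinking $y'$ retracts the cone onto $\{(y,x)\ne0\}$.
- If $0<\alpha\le1$, shrinking $y'$ and the positive part of $x$ retracts the cone onto $\{(y,x)\ne0:\ x\le0\}$. This set is star-shaped about $(0,-1)$. ∎

*Proof for Theorem 4.1.* Write $\rho=\rho_m(M)$.

**Upper bound.** Choose $A$ attaining $\rho$. A truncated singular value decomposition gives $\|M_{A^c}-UV\|=\rho$, where $V$ has $m$ rows. Index the rows $U_i$ and the staircases by $i\in A^c$, and set

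$$f_A(s)=(M_A+\eta I)s,\qquad f_i(s)=\langle U_i,q_i(Vs)\rangle\quad(i\notin A).$$

For all small $\eta\ne0$ the first block is invertible, so $f$ is an embedding. At most $m$ other rows are active at any point. The error is at most $\rho+O(|\eta|+\delta)$.

**Lower bound.** Assume $\rho>0$. Fix $f$ as in the theorem and fix $\delta>0$.

**Step 1: label the nearly inactive pixels.** By Sard's theorem, the compact set $f_i(\{s\in B:\nabla f_i(s)=0\})$ is null. Cutting the line at points outside it, we cover it by finitely many disjoint open intervals of length less than $\delta$. Let $O_i$ be their union and $Y_i$ the set of their midpoints.

By compactness and the immersion property, some $\eta>0$ satisfies both of the following at every $s\in B$:

- $\|\nabla f_i(s)\|<\eta$ implies $f_i(s)\in O_i$;
- at least $d$ of the gradients have norm at least $\eta$.

Put $\lambda_i(s)=(1-\|\nabla f_i(s)\|/\eta)_+$. Where $\lambda_i>0$, let $b_i(s)\in Y_i$ be the midpoint of the interval containing $f_i(s)$. There $b_i$ is locally constant and $|b_i-f_i|<\delta$.

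**Step 2: map to a complex.** Let $T_i$ be the star with a center and one unit edge for each element of $Y_i$. Let $\pi_i(s)$ be the point at distance $\lambda_i(s)$ from the center along edge $b_i(s)$, or the center if $\lambda_i(s)=0$. The map $\pi=(\pi_i):B\to\prod_iT_i$ is continuous. Its image lies in the finite cubical subcomplex $\mathcal K$ of points with at least $d$ coordinates at centers and at least $n-d-m$ coordinates at outer endpoints.

An open cell $\omega$ of $\mathcal K$ determines the set $Z$ of coordinates at centers and a label vector $b\in\mathbb R^{Z^c}$. Write $|Z|=d+j$. Then

$$0\le j\le m,\qquad\dim\omega\le m-j.\tag{3}$$

Choose $A\subset Z$ with $|A|=d$. There is an $(m+1)$-dimensional subspace on which $\|M_{A^c}u\|\ge\rho\|u\|$. Intersecting it with the kernel of the $j$ rows in $Z\setminus A$ gives

$$\sigma_{m+1-j}(M_{Z^c})\ge\rho.\tag{4}$$

**Step 3: choose directions continuously.** Take $\tau\in(0,\rho)$ outside the finitely many exceptional values that Lemma A2 gives for the cells of $\mathcal K$. Put $C_\omega=C(M_{Z^c},b)$. Passing to a face $\omega'$ of $\omega$ can only delete rows and their labels. Hence $C_{\omega'}\subset C_\omega$.

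We construct a continuous map $\xi:\mathcal K\to\mathbb R^d\setminus\{0\}$ with $\xi(\bar\omega)\subset C_\omega$ by induction on dimension. On a vertex, choose any point of its cone. For a higher cell, the boundary already maps into $C_\omega$. By (3), (4) and Lemma A2 with $r=m+1-j$, this map extends over the cell.

**Step 4: take a fixed point.** The continuous map $s\mapsto\xi(\pi(s))/\|\xi(\pi(s))\|$ sends $B$ into itself. It has a fixed point $s^*$, necessarily of norm one. If $\omega$ is the open cell containing $\pi(s^*)$, then $s^*\in C_\omega$. Taking $t=1$ in the definition of this cone gives $\|M_{Z^c}s^*-b\|>\tau$. Therefore

$$\|Ms^*-f(s^*)\|>\tau-\delta\sqrt n.$$

Let $\tau\uparrow\rho$, and then let $\delta\downarrow0$. ∎

## A2 Proof for Theorem 4.2

Put $M=J_{\hat s}F(\hat z)$ and $f(y)=[\hat g(\hat c,\hat s+ry)-F(\hat z)]/r$. This is an immersion of $B$ with at most $k$ active rows. Taylor's theorem for $F$ gives $\|f(y)-My\|\le\varepsilon/r+\kappa r/2$. Theorem 4.1 now yields the second inequality in (1).

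By the chain rule, $Mv=J_cg\,\Lambda v+J_sg\,(\partial s/\partial\hat s)v$. Hence $\|M_{A^c}v\|\ge\gamma_d\|\Lambda v\|$ for every $v$ and every $A$ of size $d$. The max–min formula for singular values gives the first inequality.

If $h$ is admissible near $\hat z$, let $\varepsilon\to0$ and then $r\to0$. ∎

## A3 Proof for Theorem 4.4

**Lemma A3 (Regular Decoders).** *Let $\mathcal C,\mathcal S$ be closed balls and $N=n-d$. Consider*

$$(c,s)\mapsto\big(a(c,s),\ H(c,\varphi(s))\big)\in\mathbb R^d\times\mathbb R^N,$$

*where $a$, $H$ and $\varphi:\mathcal S\to\mathbb R^\mu$ are smooth. Suppose each $a(c,\cdot)$ is an embedding. Suppose also that, for $t\in\varphi(\mathcal S)$, the map $H(\cdot,t)$ remains an embedding after any $w'$ coordinates are deleted, where $w'\ge2k+2(d_c+\mu)$.*

*Then this map is a uniform limit of regular $k$-sparse generators. They satisfy mechanistic dependence if $w'\ge(N+\mu)/2$. They have a common bi-Lipschitz constant if $a(c,s)=s$.*

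*Proof.* For vectors $\nu_i\in\mathbb R^\mu$ of norm at most $\delta$, define

$$H_i^\delta(c,t)=H_i(c,q_i(t))+\langle\nu_i,q_i(t)\rangle,\qquad\hat g(c,s)=\big(a(c,s),H^\delta(c,\varphi(s))\big).$$

By Lemma A1, $s$ influences at most $\mu$ pixels of the second block at each point, and so at most $k$ pixels in total. As $\delta\to0$, we have $H^\delta\to H$ and $J_cH^\delta\to J_cH$ uniformly. All first derivatives stay bounded.

By compactness, the embeddings $H_T(\cdot,t)$ have a common lower Lipschitz constant $2\alpha>0$, where $t\in\varphi(\mathcal S)$ and $T$ omits at most $w'$ indices. Since $\mathcal C$ is convex, for small $\delta$ we obtain

$$\|H_T^\delta(c,t)-H_T^\delta(c',t)\|\ge\alpha\|c-c'\|,\qquad J_cH_T^\delta\text{ is injective}.\tag{5}$$

*Choice of $\nu$.* Fix a set $I$ of $2(d_c+\mu)+1$ indices. Consider the open set of tuples $(c,t,c',t')$ with $q_i(t)\ne q_i(t')$ for all $i\in I$. On it, the map $\big(H_i^\delta(c,t)-H_i^\delta(c',t')\big)_{i\in I}$ is a submersion in $\nu$. By parametric transversality, it has no zero for almost every $\nu$. Choose $\nu$ that works for every $I$. Then, for any tuple, at most $2(d_c+\mu)$ indices satisfy both $q_i(t)\ne q_i(t')$ and $H_i^\delta(c,t)=H_i^\delta(c',t')$.

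*Separation.* Let $t,t'\in\varphi(\mathcal S)$, and suppose $H^\delta(c,t)$ and $H^\delta(c',t')$ differ in at most $2k$ coordinates. Delete those coordinates and the at most $2(d_c+\mu)$ just described. On the remaining set $T$, both the pixel values and the staircase values agree. Thus

$$H_T^\delta(c,t)=H_T^\delta(c',t')=H_T^\delta(c',t),$$

and (5) gives $c=c'$. So images with different $c$ differ in more than $2k$ pixels. Since each $a(c,\cdot)$ is injective, $\hat g$ is injective.

*Redundancy.* If $u\ne0$, then (5) shows that $J_cH^\delta u$ has more than $w'$ nonzero entries. Adding an $s$-derivative alters at most $\mu$ of them, which leaves more than $k$. If $u=0$ and $v\ne0$, then $J_sa\,v\ne0$. Thus $\hat g$ is an injective immersion of a compact set, and it is a regular generator.

*Mechanistic dependence.* All $d$ pixels of $a$ are influenced by $s$. The rows influenced only by $c$ therefore lie in the second block, and their joint rank is at most $d_c$. Split them into two nonempty parts. The smaller part and the $s$-influenced rows of that block together number at most $(N+\mu)/2$. If this is at most $w'$, then (5) shows that the larger part has rank $d_c$. The smaller part has positive rank, as required.

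*Conditioning.* If $a(c,s)=s$, the distance between two images bounds $\|s-s'\|$. It then bounds $\|c-c'\|$ up to a constant independent of $\delta$, by (5) and the uniform derivative bound. ∎

A change of coordinates $(c,s)\mapsto(c,\theta(c,s))$ multiplies $s$-Jacobians on the right by an invertible matrix. It preserves sparsity, regularity, mechanistic dependence, admissibility and leakage rank. We call it a *reparametrization of $s$*.

**Lemma A4 (Normal Form).** *Let $F$ be smooth with $\rho_m(J_sF)=0$ on a nonempty open set. On some nonempty open subset, after a reparametrization of $s$, there is a set $A$ of size $d$ such that $F_{A^c}=H(c,s_1,\dots,s_\mu)$ and $J_sF_A$ has constant rank.*

*Proof.* The finitely many relatively closed sets $\{\operatorname{rank}J_sF_{A^c}\le m\}$ cover the domain, so one of them has interior. Within that interior, pass to the open set where the rank of $J_sF_{A^c}$ is maximal, and then do the same for $J_sF_A$. Both ranks are now constant, and the first is some $r\le\mu$.

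As new local coordinates for $s$, take $r$ components of $F_{A^c}$ with independent $s$-gradients, followed by $d-r$ suitable original coordinates. Then $r$ rows of $J_sF_{A^c}$ are the first $r$ standard basis vectors. Since the rank is $r$, its last $d-r$ columns vanish. Restrict to a box. ∎

*Proof for Theorem 4.4.* **Part (a).** If the open sets of admissibility have dense union, then Theorem 4.2 and continuity give $\rho_m(J_{\hat s}F)\equiv0$.

Conversely, apply Lemma A4 to $F$ inside the given open set and fix a base point. We verify the hypotheses of Lemma A3 with $\varphi(\hat s)=(\hat s_1,\dots,\hat s_\mu)$.

**Step 1: the block $H$.** Since $h$ is a diffeomorphism, $[\partial c/\partial\hat c,\ \Lambda]$ has rank $d_c$. Hence $\partial c/\partial\hat c+\Lambda V$ is invertible at the base point for some matrix $V$. Substituting $\hat s+V\hat c$ for $\hat s$ preserves the normal form, so we may assume that $\partial c/\partial\hat c$ is invertible there.

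By redundancy of $g$, the vector $J_{\hat c}F\,u$ then has more than $w$ nonzero entries for every $u\ne0$. Thus $J_{\hat c}H$ remains injective at the base point after any $w'=w-d$ rows are deleted. On a sufficiently small product of closed balls, the corresponding maps $H_T(\cdot,t)$ are all embeddings. Assumption 4.3 gives $w'\ge2k+2(d_c+\mu)$. If $w\ge(n+k)/2$, then also $w'\ge(N+\mu)/2$.

**Step 2: the block $a$.** Let $r'$ be the constant rank of $J_{\hat s}F_A$. Split $F_A=(F',F'')$ and $\hat s=(s',s'')$ so that $\partial F'/\partial s'$ is an invertible $r'\times r'$ matrix at the base point. Then $(\hat c,F',s'')$ is a local coordinate system. By constancy of the rank, $F''$ is locally a function of $(\hat c,F')$. Shrink the balls so that both statements hold on their product.

For $\eta\ne0$, put $a_\eta=(F',F''+\eta s'')$. From $(\hat c,a_\eta)$ one smoothly recovers $F'$, then $s''$, and hence $\hat s$. So each $a_\eta(\hat c,\cdot)$ is an embedding, on a ball that does not depend on $\eta$. Apply Lemma A3 to $(a_\eta,H)$ and let $\eta\to0$. This proves admissibility with the stated decoders. For $k\ge2d$, the function $\rho_m$ vanishes identically.

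**Part (b).** Deleting $d$ nonzero rows of $J_sg$ leaves at most $m$, so $\rho_m(J_sg)\equiv0$. By Lemma A4, we may assume that $g_{A^c}=H(c,s_1,\dots,s_\mu)$ on a nonempty open subset of the given set. Choose $W\in\mathbb R^{d_c\times\mu}$ of rank $\min\{d_c,\mu\}$. On the preimage of that subset, define

$$h(\hat c,\hat s)=\big(\hat c+W(\hat s_1,\dots,\hat s_\mu)^\top,\ \hat s\big).$$

Then $F_{A^c}$ depends on $\hat s$ only through its first $\mu$ coordinates, so $\rho_m(J_{\hat s}F)=0$. Part (a) gives admissibility on a nonempty open subset. Finally, $\Lambda=[W\ \ 0]$ has rank $\min\{m,d,d_c\}$. ∎

## A4 Proof for Theorem 4.5

Choose a smooth vector field, compactly supported in the interior of $\mathcal C$, that equals $c_{\rm tgt}-c'$ along the segment from $c'$ to $c_{\rm tgt}$. Choose a smooth function $\psi:\mathbb R^m\to[0,1]$ that vanishes on $\varphi(\mathcal S_{\rm src})$ and equals $1$ at $\varphi(s_{\rm tgt})$. Let $\Phi_t$ be the flow of the field at time $\psi(t)$, and set

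$$h(\hat c,\hat s)=\big(\Phi_{\varphi(\hat s)}(\hat c),\ \hat s\big).$$

This is a diffeomorphism of $\mathcal C\times\mathcal S$. It is the identity on the source support and sends $(c',s_{\rm tgt})$ to $(c_{\rm tgt},s_{\rm tgt})$. Its exact decoder is $(\hat s,H(\hat c,\varphi(\hat s)))$, where

$$H(\hat c,t)=\big(E(\Phi_t(\hat c),t),\ G(\Phi_t(\hat c))\big).$$

Each $\Phi_t$ is a diffeomorphism of $\mathcal C$. Hence $H(\cdot,t)$ remains an embedding after any $4k+2d_c$ coordinates are deleted. Lemma A3, with $a=\hat s$ and $\mu=m$, supplies the required decoders. ∎
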